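# Estimating the distribution of martingale difference innovations in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract** We obtain a Bahadur representation for an estimator of the marginal innovation distribution function in a stationary nonparametric autoregression of order $p$ whose innovations are only martingale differences. No mixing condition is used. We assume an autoregression function of Hölder smoothness $s>p(p+1)/2$, conditional innovation densities that are uniformly Hölder with exponent $\xi>p/(2s)$, and bounds on a moment and on the conditional variance. For $\xi<p/(2s)$ no estimator is uniformly root-$n$ consistent in this model. With one lag and a bounded second derivative, the critical exponent is $1/4$.

**Keywords** Residual empirical process · Martingale difference innovations · Bahadur representation · Minimax lower bound

**Mathematics Subject Classification** 62M10 · 62G30 · 62G20

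## 1 Introduction

The innovation distribution of a time series describes its forecast errors, and it has to be estimated from residuals. For parametric models the theory is laid out in [10]. For nonparametric regression, expansions of the residual empirical distribution function are given in [2,14], and with several covariates in [16,18]. In these four papers the errors, possibly after scaling, are independent of the covariates.

Müller, Schick and Wefelmeyer [15] treat the autoregression $X_j=r(X_{j-1})+\varepsilon_j$ with independent and identically distributed innovations. Let $\mathbb F(t)=n^{-1}\sum_{j=1}^n\mathbf 1[\varepsilon_j\le t]$. They show that a trimmed empirical distribution function $\tilde{\mathbb F}$ of local linear residuals satisfies

$$\sup_{t}\Big|\tilde{\mathbb F}(t)-\mathbb F(t)-f(t)\frac1n\sum_{j=1}^n\varepsilon_j\Big|=o_p(n^{-1/2}).\tag{1.1}$$

Their innovation density $f$ is positive, is Hölder with exponent above $1/3$, and has mean zero and a moment of order above $8/3$. Their function $r$ has a bounded second derivative and obeys a growth condition that makes the process geometrically ergodic. Extensions to mixing location-scale models are in [5,23]. There the standardized innovations are again independent of the past.

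We remove the independence assumption. For independent pairs of observations, errors whose law depends on the covariate are studied in [9,17]. We know of no version of (1.1) in which the law of an innovation may depend in an unspecified way on the whole past. Two obstacles arise. Trimming a slowly vanishing fraction of the residuals is no longer harmless, because it changes the distribution being estimated. Also, the error in estimating $r$ now enters through a conditional density for which no rate of estimation is available.

Let $(X_j)_{j\in\mathbb Z}$ be strictly stationary, with $\mathcal F_j=\sigma(X_i:i\le j)$ and $Z_j=(X_{j-1},\dots,X_{j-p})$. Our model is

$$X_j=r(Z_j)+\varepsilon_j,\qquad E(\varepsilon_j\mid\mathcal F_{j-1})=0.\tag{1.2}$$

We observe $X_{1-p},\dots,X_n$ and want to estimate the distribution function $F$ of $\varepsilon_1$. Put

$$\sigma_j^2=E(\varepsilon_j^2\mid\mathcal F_{j-1}),\qquad V_j=1+\sum_{i\ge1}i^{-2}|X_{j-i}|.$$

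In the following conditions $L$ is a finite constant.

**(F)** Given $\mathcal F_{j-1}$, the innovation $\varepsilon_j$ has a density $f_j$ that is Hölder with exponent $\xi\in(0,1]$ and constant $L$.

**(R)** For some $s>p(p+1)/2$, the function $r$ has partial derivatives of orders $0,\dots,\lceil s\rceil-1$, bounded by $L$ at the origin. Those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

**(V)** We have $\sigma_j\le LV_j^\theta$ and $E|X_0|^M\le L$ for some $\theta\ge0$ and some $M>(p+2\theta)(2s+p)/(2s-p)$.

The estimator is built in three steps. It depends on $p$ and $s$, but not on $\xi$, $\theta$, $M$ or $L$. Fix $\gamma$ with $p/(2s)<\gamma<1/(p+1)$, and set

$$h=n^{-1/(2s+p)},\qquad m=\lfloor(\log n)^{1/2}\rfloor,\qquad K(y)=(1-|y|)_+.$$

Integer parts of vectors are taken coordinatewise. Within the construction, unobserved values of the process are replaced by zero, and $v_j$ denotes the resulting version of $V_j$.

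*Strata.* The level of an index $j\in\{1,\dots,n\}$ is $l=\lfloor\log_2v_j\rfloor$. Indices with the same level and the same value of $\lfloor Z_j/h\rfloor$ form a stratum. Let $U_j=Z_j/h-\lfloor Z_j/h\rfloor$, and let $\varphi_j$ be the vector of all monomials in $U_j$ of degree less than $s$, including the constant $1$.

*Epochs.* Go through each stratum in increasing order and cut it into epochs as follows. At the start of an epoch compute

$$G=4^{-ls}I+\sum_i\varphi_i\varphi_i^\top,\qquad\hat\beta=G^{-1}\sum_i\varphi_iX_i,\tag{1.3}$$

with sums over all earlier indices of the stratum. For the subsequent indices put $w_j=G^{-1/2}\varphi_j$. Admit them to the epoch as long as the sum of their $|w_j|^2$ stays at most $1$. The first index that would violate this bound is *skipped*, and the next epoch starts after it. The residual is $\hat\varepsilon_j=X_j-\varphi_j^\top\hat\beta$ for an admitted index, and $\hat\varepsilon_j=0$ for a skipped one.

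*Groups.* For an admitted index choose $b_j\in\{1,\frac12,\frac14,\dots\}$ with $b_j/2<|w_j|\le b_j$, and put

$$\kappa_j(t)=b_j^{-1}K\big((\hat\varepsilon_j-t)/b_j\big).$$

Indices of one epoch form a group if they share the values of

$$b_j,\qquad\lfloor w_j/b_j^{1+\gamma}\rfloor,\qquad\lfloor U_j/b_j^\gamma\rfloor,\qquad\lfloor m\arctan X_{j-i}\rfloor,\quad i=1,\dots,m.$$

For a group with bandwidth $b$ set $N=\lceil b^{(p+1)\gamma-2}\log^2n\rceil$. A member $j$ is *active* if it has at least $N$ predecessors in its group, and *inactive* otherwise. For active $j$, let $\hat f_j$ be the average of $\kappa_i$ over the last $N$ predecessors. For inactive or skipped $j$, let $\hat f_j=0$.

The estimator is

$$\hat{\mathbb F}(t)=\frac1n\sum_{j=1}^n\Big(\mathbf 1[\hat\varepsilon_j\le t]+\hat f_j(t)\hat\varepsilon_j\Big),\qquad t\in\mathbb R.$$

Write $\rho_*=s(1+\xi)/(2s+p)$. Then $\rho_*>1/2$ exactly when $\xi>p/(2s)$.

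**Theorem 1** *Let the stationary process (1.2) satisfy (F), (R) and (V).*

*(a) If $\xi>p/(2s)$, then*

$$\sup_t\Big|\hat{\mathbb F}(t)-\mathbb F(t)-\frac1n\sum_{j=1}^nf_j(t)\varepsilon_j\Big|=o_p(n^{-1/2}).$$

*(b) For every $\xi\in(0,1]$ and $\rho<\rho_*$,*

$$\sup_t|\hat{\mathbb F}(t)-\mathbb F(t)|=O_p(n^{-1/2}+n^{-\rho}),$$

*uniformly over all processes that meet the conditions with the same constants.*

The threshold $p/(2s)$ cannot be lowered, even for bounded and uniformly ergodic chains.

**Theorem 2** *Let $0<\xi<1$, and let $p,s,\theta,M$ be as in (R) and (V). There are a constant $L$ and a compactly supported density $g$ with the following property. Let $\mathscr M$ be the class of stationary Markov chains of order $p$ that satisfy (1.2), (F), (R) and (V) and have a transition density between $g/2$ and $2g$. Then, for every $\rho>\rho_*$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathscr M}P\big(|T_n-F(0)|>n^{-\rho}\big)\ge\frac12,$$

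*where the infimum is over all estimators.*

The chains in $\mathscr M$ share a Doeblin condition, so the variance of $\mathbb F(0)$ is $O(1/n)$ uniformly. For $\xi<p/(2s)$, the minimax exponent for $F(0)$ on $\mathscr M$ is therefore $\rho_*<1/2$, and $\hat{\mathbb F}$ attains it.

The term $f_j(t)\varepsilon_j$ is the one suggested by the influence function calculus of Newey [19]. Adding an estimate of such a term is the familiar one-step correction, and a sequential version appears in [13]. The usual analysis bounds the remainder by a product of two estimation errors, which would require a rate for $\hat f_j$. We use instead that the differences $\kappa_j-\hat f_j$ telescope within a group, while the error of the fitted autoregression function is almost constant there.

Replacing a rate by a balancing property is an idea found in [3], and with predictable weights in [4], in both cases for linear models. The epochs adapt the determinant doubling rule of [1]. Our bound on the least squares error uses the recursion of Lai and Wei [11]. Theorem 2 rests on the moment matching method of Lepski, Nemirovski and Spokoiny [12].

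The results have some limits. Our estimator differs from that of [15] and need not be monotone. Theorem 2 uses dependent innovations and makes no claim about the submodel with independent ones. We do not decide whether root-$n$ estimation is possible at $\xi=p/(2s)$, and we do not claim that the lower bounds on $s$ and $M$ are necessary.

Examples and a functional central limit theorem follow in Sect. 2. Theorem 1 is proved in Sect. 3, with three lemmas deferred to Sect. 4. Section 5 contains the lower bound.

## 2 Applications

*Independent innovations.* Take $p=1$ and $s=2$, and let $\varepsilon_j$ be independent of $\mathcal F_{j-1}$. Then $f_j=f$, and Theorem 1(a) gives the expansion (1.1) for $\hat{\mathbb F}$. It needs a finite innovation variance, a Hölder exponent above $1/4$, a bounded $r''$, and a stationary solution with a moment of order above $5/3$.

The growth condition $|r(x)|\le c|x|+d$ of [15], with $c<1$, gives $|X_0|\le\sum_{i\ge0}c^i(d+|\varepsilon_{-i}|)$ and hence $EX_0^2<\infty$. So every process treated in [15] is covered, and for those processes the two estimators differ uniformly by $o_p(n^{-1/2})$.

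*Markov chains.* Consider a stationary chain with a transition density $\pi(x,y)$ that is Hölder in $y$ with exponent above $1/4$, uniformly in $x$. Suppose the conditional mean $r$ has a bounded second derivative, the conditional variance is bounded, and $EX_0^2<\infty$. Then Theorem 1(a) holds with $f_j(t)=\pi(X_{j-1},t+r(X_{j-1}))$. No continuity of $\pi$ in $x$ is required.

*GARCH innovations.* Let $\varepsilon_j=\sigma_j\eta_j$, where $\eta_j$ is independent of $\mathcal F_{j-1}$ and has mean zero, variance one and a Hölder density $f_\eta$. Let $\sigma_j^2=a_0+\sum_{i\ge1}a_i\varepsilon_{j-i}^2$, with $a_0>0$ and geometrically decaying $a_i\ge0$. Then (F) holds with $f_j(t)=f_\eta(t/\sigma_j)/\sigma_j$. If $r$ grows at most linearly, the variance bound in (V) holds with $\theta=1$. For $p=1$ and $s=2$ the moment condition becomes $M>5$. The target is the law of $\varepsilon_j$, and no volatility model is fitted.

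*Weak convergence.* Theorem 1 compares $\hat{\mathbb F}$ with $\mathbb F$ under stationarity alone. A dependence condition is needed only to compare $\mathbb F$ with $F$.

**Corollary 1** *In Theorem 1(a), suppose also that $(X_j)$ is strongly mixing with coefficients $\alpha(i)=O(i^{-a})$ for some $a>2$. Put $\psi_j(t)=\mathbf 1[\varepsilon_j\le t]-F(t)+f_j(t)\varepsilon_j$. Then $n^{1/2}(\hat{\mathbb F}-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance $\sum_{j\in\mathbb Z}E[\psi_0(t)\psi_j(t')]$.*

The proof is at the end of Sect. 3.

## 3 Proof of Theorem 1

Our concentration bounds come from Freedman's inequality [7].

**Lemma 1** *If $Y_1,\dots,Y_n$ are martingale differences with $|Y_j|\le c$ whose conditional variances sum to at most $y$, then*

$$P\Big(\Big|\sum_jY_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2cx+2y}\Big),\qquad x>0.$$

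Constants $C$ and deterministic factors $n^{o(1)}$ depend only on $p,s,\gamma,\xi,\theta,M,L$. All probability bounds up to the end of the proof of part (b) are uniform in the process.

By (F), the density $f_j$ is at least $f_j(y)/2$ within distance $(f_j(y)/(2L))^{1/\xi}$ of $y$. It follows that

$$\|f_j\|_\infty\le C,\qquad f_j(y)^{1+1/\xi}\le C\int_{y-1}^{y+1}f_j(x)\,dx.\tag{3.1}$$

In particular, (F) remains true for smaller exponents. We may therefore assume

$$\xi\le\gamma,\qquad M(1-\xi)>(p+2\theta)(1+\xi).\tag{3.2}$$

Indeed, both inequalities hold strictly for $\xi\le p/(2s)$, and a larger $\xi$ can be lowered to a value slightly above $p/(2s)$.

**Notation and auxiliary bounds.** For admitted $j$ let $\Delta_j=\varepsilon_j-\hat\varepsilon_j$. The stratum, epoch, group and status of $j$ are $\mathcal F_{j-1}$-measurable, as are $b_j$, $\Delta_j$ and $\hat f_j$. Thus

$$\bar\kappa_j(t)=E(\kappa_j(t)\mid\mathcal F_{j-1})=\int f_j(t+\Delta_j+b_jy)K(y)\,dy.$$

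The function $\bar\kappa_j$ is bounded by $C$ and inherits the Hölder property of $f_j$. The conditional variance of $\kappa_j(t)$ is at most $C/b_j$.

The letter $e$ denotes a nonempty epoch. Let $k_e-1$ be the number of terms in its sums (1.3), so that $k_e\le n$. With the same range of summation put

$$Q_e=\Big|G^{-1/2}\sum_i\varphi_i\varepsilon_i\Big|^2,\qquad A_e=1+Q_e^{1/2}+k_e^{1/2}h^s.$$

We drop the subscript when the epoch is fixed. Lemma 2 in Sect. 4 gives, for $j\in e$,

$$b_j\ge k^{-1/2},\qquad\sum_{i\in e}b_i^a\le4k^{1-a/2}\quad(0\le a\le2),\tag{3.3}$$

$$|\Delta_j|\le CAb_j,\qquad|\Delta_i-\Delta_j|\le CAb_j^{1+\gamma}\quad\text{for $i$ in the group of $j$},\tag{3.4}$$

$$\sum_{i\in e\text{ inactive}}b_i^a\le n^{o(1)}k^{1-(a+\gamma)/2}\quad(a=0,1).\tag{3.5}$$

Let $n_*$ be the number of skipped indices. Lemma 3 gives

$$n_*+\sum_eA_e^{1+\xi}k_e^{(1-\xi)/2}=O_p(nh^{s(1+\xi)}\log^2n),\tag{3.6}$$

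$$\sum_eA_e^\xi k_e^{1-\xi/2}=O_p(nh^{s\xi}\log^2n).\tag{3.7}$$

Let $\Omega_n$ be the event that $\sum_{j=1}^n(\varepsilon_j^2+\sigma_j^2)\le n^{3/2}$ and that no two of $\varepsilon_1,\dots,\varepsilon_n$, and no two admitted residuals, lie within $n^{-3}$ of each other. By (V) we have $E\varepsilon_1^2\le C$, and the conditional densities are bounded. Hence $P(\Omega_n)\to1$. Since $Q_e\le\sum_j\varepsilon_j^2$, on $\Omega_n$ all of $|\varepsilon_j|$, $|\hat\varepsilon_j|$ and $|\Delta_j|$ are at most $n$ for large $n$.

Fix an integer $c\ge2+1/\xi$, and let $\mathcal T_n$ be the set of multiples of $n^{-3}$ in $[-n^c,n^c]$. Put $\delta=(1-(p+1)\gamma)/2\in(0,1/2)$. Lemma 4 shows that, with probability tending to one, every run $J$ of $N$ consecutive members of a group with bandwidth $b$ satisfies

$$\Big\|\frac1N\sum_{i\in J}(\kappa_i-\bar\kappa_i)\Big\|_\infty\le\frac{Cb^\delta}{(\log n)^{1/2}},\qquad\text{and hence}\qquad\Big\|\sum_{i\in J}\kappa_i\Big\|_\infty\le CN.\tag{3.8}$$

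The proof rests on the decomposition

$$n(\hat{\mathbb F}-\mathbb F)-\sum_{j=1}^nf_j\varepsilon_j=R_*+\sum_eR_e+\sum_{j=1}^n(\hat f_j-f_j)\varepsilon_j,\tag{3.9}$$

where $\|R_*\|_\infty\le n_*$ and

$$R_e(t)=\sum_{j\in e}\Big(\mathbf 1[\varepsilon_j\le t+\Delta_j]-\mathbf 1[\varepsilon_j\le t]-\hat f_j(t)\Delta_j\Big).$$

**The remainder of an epoch.** Write $R_e=S_1+\dots+S_5$, where

$$\begin{aligned}
S_1(t)&=\sum_{j\in e}\Big(\mathbf 1[\varepsilon_j\le t+\Delta_j]-\mathbf 1[\varepsilon_j\le t]-\int_t^{t+\Delta_j}f_j(y)\,dy\Big),\\
S_2(t)&=\sum_{j\in e}\Big(\int_t^{t+\Delta_j}f_j(y)\,dy-\bar\kappa_j(t)\Delta_j\Big),\\
S_3(t)&=\sum_{j\in e\text{ inactive}}\bar\kappa_j(t)\Delta_j,\\
S_4(t)&=\sum_{j\in e\text{ active}}(\bar\kappa_j(t)-\kappa_j(t))\Delta_j,\\
S_5(t)&=\sum_{j\in e\text{ active}}(\kappa_j(t)-\hat f_j(t))\Delta_j.
\end{aligned}$$

The sums $S_1$ and $S_4$ are martingales. By (3.3) and (3.4), their increments are at most $CA$, and their conditional variances add up to at most $CA^2\sum_{j\in e}b_j\le CA^2k^{1/2}$. For each possible first member $j_0$ of an epoch, apply Lemma 1 conditionally on $\mathcal F_{j_0-1}$, which determines $A$ and $k$. A union bound over $j_0$ and $\mathcal T_n$ shows that, with probability tending to one,

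$$|S_1(t)|+|S_4(t)|\le CAk^{1/4}\log n$$

for all epochs and all $t\in\mathcal T_n$.

The $j$th term of $S_2$ is at most $L|\Delta_j|(|\Delta_j|+b_j)^\xi$ in absolute value. So (3.3)–(3.5) yield

$$\|S_2\|_\infty\le CA^{1+\xi}k^{(1-\xi)/2},\qquad\|S_3\|_\infty\le n^{o(1)}Ak^{(1-\gamma)/2}.$$

For $S_5$, assume (3.8) and consider a group $\Gamma$ with bandwidth $b$ and more than $N$ members. We can write

$$\sum_{j\in\Gamma\text{ active}}(\kappa_j-\hat f_j)=\sum_{i\in\Gamma}c_i\kappa_i,\qquad|c_i|\le1.$$

An active member with at least $N$ successors enters exactly $N$ averages, so its coefficient is zero. Only the first $N$ and the last $N$ members remain, and the sum is bounded by $CN$. Covering $\Gamma$ by at most $2|\Gamma|/N$ runs, we also get

$$\sum_{j\in\Gamma\text{ active}}(\kappa_j+\hat f_j)\le2\sum_{i\in\Gamma}\kappa_i\le C|\Gamma|.$$

Now write $\Delta_j=\Delta_{i_0}+(\Delta_j-\Delta_{i_0})$, with $i_0$ the first member of $\Gamma$. By (3.4), the group contributes at most $CA(Nb+|\Gamma|b^{1+\gamma})$ to $\|S_5\|_\infty$. It has exactly $N$ inactive members. Summing over groups and using (3.3) and (3.5), we find

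$$\|S_5\|_\infty\le n^{o(1)}Ak^{(1-\gamma)/2}.$$

On $\Omega_n$ the function $R_e$ vanishes off $[-n^c,n^c]$. Between neighboring points of $\mathcal T_n$ it varies by at most $3$, because each of the two sums of indicators jumps at most once, $\hat f_j$ has Lipschitz constant $b_j^{-2}\le n$, and $\sum_j|\Delta_j|\le n^2$. Since $\xi\le\gamma<1/2$, we conclude that with probability tending to one,

$$\|R_e\|_\infty\le n^{o(1)}A_e^{1+\xi}k_e^{(1-\xi)/2}\qquad\text{for all }e.$$

Thus (3.6) gives

$$\Big\|R_*+\sum_eR_e\Big\|_\infty=O_p(n^{1-\rho_*+o(1)}).\tag{3.10}$$

**The linear term.** Let $\zeta=\min(\xi,\delta/3)$ and $q=2+3/\zeta$. We use the norm of the fractional Sobolev space $W^{2/q,q}(\mathbb R)$,

$$\|u\|^q=\int|u(t)|^q\,dt+\iint\frac{|u(t+y)-u(t)|^q}{|y|^3}\,dy\,dt.$$

For continuous $u$ we have $\|u\|_\infty\le C\|u\|$; see [6, Theorem 8.2]. The space is isometric to a subspace of an $L_q$ space. Hence martingale differences $Y_j$ with values in it satisfy (see [20])

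$$E\Big\|\sum_jY_j\Big\|^2\le(q-1)\sum_jE\|Y_j\|^2.\tag{3.11}$$

Suppose that $\int|u|\le2$, $\|u\|_\infty\le C$, and $|u(t+y)-u(t)|\le C|y|^\zeta$ for $|y|\le1$. As $\zeta(q-2)=3$, we then have

$$\int|u(t+y)-u(t)|^q\,dt\le C\|u\|_\infty\min(1,|y|^3),$$

and therefore

$$\|u\|^q\le C\|u\|_\infty.\tag{3.12}$$

This applies to $u=f_j$. When (3.8) holds, it also applies to $d_j=\hat f_j-f_j$. To see this, note that $\hat f_j$ is zero or a probability density. In the second case it is the sum of an average of the bounded Hölder functions $\bar\kappa_i$ and an average of the differences $\kappa_i-\bar\kappa_i$. The latter is bounded, and its increments over a distance $|y|\le1$ are at most

$$C\min(b^\delta,b^{-2}|y|)\le C|y|^{\delta/(2+\delta)}\le C|y|^\zeta.$$

So there is a constant $C_0$ such that the predictable functions $\tilde d_j=d_j\mathbf 1[\|d_j\|\le C_0]$ agree with $d_j$ for all $j$, with probability tending to one. By (3.11), both $\|\sum_j\tilde d_j\varepsilon_j\|$ and $\|\sum_jf_j\varepsilon_j\|$ are $O_p(n^{1/2})$. Together with (3.9) and (3.10), this proves part (b).

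For part (a) we show that

$$\frac1n\sum_{j=1}^n\|d_j\|_\infty=o_p(1).\tag{3.13}$$

By (3.5)–(3.7), only $o_p(n)$ indices are skipped or inactive, and each has $\|d_j\|_\infty\le C$. For active $j$, let $J_j$ be the run that defines $\hat f_j$. Under (3.8),

$$\|d_j\|_\infty\le\frac C{(\log n)^{1/2}}+C(Ab_j)^\xi+\frac1N\sum_{i\in J_j}\|f_i-f_j\|_\infty.\tag{3.14}$$

The middle terms sum to $o_p(n)$ by (3.3) and (3.7).

By stationarity, $f_j$ is a fixed bounded measurable function of $(X_{j-1},X_{j-2},\dots)$ with values in the separable space $C_0(\mathbb R)$. Let $\eta>0$. By martingale convergence and the density of continuous functions in $L_1$, there are an integer $\nu$ and a continuous map $H:[-\pi/2,\pi/2]^\nu\to C_0(\mathbb R)$ such that

$$H_j=H(\arctan X_{j-1},\dots,\arctan X_{j-\nu})$$

satisfies $E\|f_j-H_j\|_\infty<\eta$. Since $m\to\infty$, the distance $\|H_i-H_j\|_\infty$ tends to zero uniformly over pairs $i,j\ge\nu$ in a common group. Each $i$ belongs to at most $N$ of the runs $J_j$. Consequently the last terms of (3.14) sum to at most

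$$2\sum_{j=1}^n\|f_j-H_j\|_\infty+o(n).$$

This has expectation at most $2\eta n+o(n)$. As $\eta$ is arbitrary, (3.13) follows.

By (3.12), (3.13) and Jensen's inequality, the bounded variable $n^{-1}\sum_j\|\tilde d_j\|^2$ tends to zero in probability, hence in mean. For each $y>0$, (3.11) gives

$$E\Big\|n^{-1/2}\sum_j\tilde d_j\varepsilon_j\Big\|^2\le(q-1)\Big(\frac yn\sum_jE\|\tilde d_j\|^2+C_0^2E\big[\varepsilon_1^2\mathbf 1[\varepsilon_1^2>y]\big]\Big).$$

Let $n\to\infty$ and then $y\to\infty$. The last sum in (3.9) is therefore uniformly $o_p(n^{1/2})$. Since $\rho_*>1/2$, relation (3.10) completes the proof of part (a). □

*Proof of Corollary 1.* For $j>p$ we have $E[E(\psi_j(t)\mid\mathcal F_0)^2]\le4\alpha(j-p)$, so the $L_2$ norms of these conditional expectations are summable. For a stationary, ergodic, adapted and square integrable sequence, this implies the central limit theorem [8]. Applying it to linear combinations gives convergence of the finite-dimensional distributions.

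The process $n^{1/2}(\mathbb F-F)$ is asymptotically tight by [22, Theorem 7.2], which requires a continuous $F$ and mixing coefficients of order $i^{-a}$ with $a>1$. For $n^{-1/2}\sum_jf_j\varepsilon_j$, choose a finitely valued function $f_j^\circ$ of the past, the same for every $j$, that makes $E[\|f_1-f_1^\circ\|^2\varepsilon_1^2]$ as small as we please. The process $n^{-1/2}\sum_jf_j^\circ\varepsilon_j$ lies in a fixed finite-dimensional space and is bounded in mean square. By (3.11), the approximation error is small uniformly in $n$. This gives tightness, and Theorem 1(a) finishes the proof. □

## 4 Technical details

We keep the assumptions and notation of Sect. 3.

**Lemma 2** *Every nonempty epoch satisfies (3.3)–(3.5).*

*Proof.* One coordinate of $\varphi_j$ equals $1$, and the corresponding diagonal entry of $G$ is at most $k$. The Cauchy–Schwarz inequality gives $|w_j|^2\ge1/k$, so $b_j\ge k^{-1/2}$. By construction $\sum_{j\in e}b_j^2\le4$. Since $b_j^a\le b_j^2k^{1-a/2}$, we obtain (3.3).

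Expand $r$ at the corner of the cube that belongs to the stratum. By (R),

$$r(Z_j)=\varphi_j^\top\beta+R(Z_j),$$

where $|\beta|\le C2^{ls}$ and, on this cube, $R$ is bounded by $Ch^s$ and has Lipschitz constant $Ch^{s-1}$. Hence $\Delta_j=w_j^\top\omega-R(Z_j)$ with

$$\omega=G^{-1/2}\Big(\sum_i\varphi_i\varepsilon_i+\sum_i\varphi_iR(Z_i)-4^{-ls}\beta\Big).$$

The matrix $G$ dominates both $\sum_i\varphi_i\varphi_i^\top$ and $4^{-ls}I$. Therefore

$$|\omega|\le Q^{1/2}+Ck^{1/2}h^s+C\le CA.$$

Also $h^s\le Ak^{-1/2}\le Ab_j$. Within a group, $|w_i-w_j|\le Cb_j^{1+\gamma}$ and $|Z_i-Z_j|\le Chb_j^\gamma$. These facts give (3.4).

To count groups, we use that $\nu$ polynomials of bounded degree in $p$ real variables have $O(\nu^p)$ sign patterns, zero signs included [21]. Fix the epoch and the bandwidth $b$. The coordinates of $w_j$ and $U_j$ are polynomials in $Z_j$, bounded by $b$ and $1$ respectively for the indices in question. So $\lfloor w_j/b^{1+\gamma}\rfloor$ and $\lfloor U_j/b^\gamma\rfloor$ are determined by the signs of $O(b^{-\gamma})$ polynomials, and jointly take $O(b^{-p\gamma})$ values. The arctangent labels take at most $(6m)^m=n^{o(1)}$ values.

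Each group has at most $N$ inactive members. Hence the epoch has at most $n^{o(1)}b^{-p\gamma}N\le n^{o(1)}b^{\gamma-2}$ inactive indices with bandwidth $b$. Multiply by $b^a$ and sum over the dyadic $b\ge k^{-1/2}$ to get (3.5). □

**Lemma 3** *Relations (3.6) and (3.7) hold.*

*Proof.* Fix a stratum of level $l$. Form $G(j)$ and $Q(j)$ like $G$ and $Q_e$, from the indices of the stratum up to time $j$. Since $|\varphi_j|\le C$,

$$\log\frac{\det G(n)}{\det G(0)}\le C(l+\log n).$$

From one epoch to the next, $G$ is replaced by $G+S$, with $S$ nonnegative definite and $\operatorname{tr}(G^{-1}S)>1$. Thus

$$\det(G+S)\ge\det G\,\big(1+\operatorname{tr}(G^{-1}S)\big)>2\det G.$$

So the stratum has at most $\lambda_l=C(l+\log n)$ epochs and at most $\lambda_l$ skipped indices.

The matrices $G(j)$ are predictable and increasing. For $j$ in the stratum, this gives

$$E(Q(j)\mid\mathcal F_{j-1})\le Q(j-1)+\sigma_j^2\,\varphi_j^\top G(j)^{-1}\varphi_j,$$

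where

$$\varphi_j^\top G(j)^{-1}\varphi_j=1-\frac{\det G(j-1)}{\det G(j)}\le\log\frac{\det G(j)}{\det G(j-1)}.$$

The unobserved part of $V_j$ is at most $V_{1-p}-1$. Hence $V_j\le V_{1-p}v_j$, and $\sigma_j^2\le CV_{1-p}^{2\theta}4^{l\theta}$ at level $l$. Optional stopping now yields

$$E(Q(\tau)\mid\mathcal F_0)\le CV_{1-p}^{2\theta}4^{l\theta}\lambda_l$$

for every stopping time $\tau\le n$. Each $Q_e$ is either zero or the value of $Q(\cdot)$ at a skipped index, and the successive skipped indices are stopping times.

Since $|Z_j|\le Cv_j$, level $l$ has at most $D_l=C(2^l/h)^p$ possible strata. Let $Y_l$ be $\lambda_lD_l$ plus the sum of $Q_e$ over the epochs of level $l$. Then

$$E(Y_l\mid\mathcal F_0)\le CV_{1-p}^{2\theta}\,2^{l(p+2\theta)}h^{-p}\lambda_l^2.\tag{4.1}$$

The number $n_l$ of indices of level $l$ satisfies

$$n_l\le nW2^{-lM},\qquad W=\frac1n\sum_{j=1}^nV_j^M=O_p(1),\tag{4.2}$$

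by (V) and Minkowski's inequality. The numbers $k_e$ of level $l$ sum to at most $\lambda_ln_l$. In particular, $\sum_ek_e=O_p(n\log n)$.

At most $\min(n_l,\lambda_lD_l)$ indices of level $l$ are skipped. This bound and Hölder's inequality give

$$n_*+\sum_e(1+Q_e)^{(1+\xi)/2}k_e^{(1-\xi)/2}\le2\sum_{l\ge0}Y_l^{(1+\xi)/2}(\lambda_ln_l)^{(1-\xi)/2}.$$

Insert (4.2), take out the power of $W$, and apply (4.1) with Jensen's inequality. The right-hand side is then of stochastic order

$$n^{(1-\xi)/2}h^{-p(1+\xi)/2}\sum_{l\ge0}\lambda_l^2\,2^{l((p+2\theta)(1+\xi)-M(1-\xi))/2}.$$

By (3.2) and $nh^p=h^{-2s}$, this is $O(nh^{s(1+\xi)}\log^2n)$. The last summand of $A_e$ contributes at most $Ch^{s(1+\xi)}\sum_ek_e$ to (3.6), which is of no larger order. This proves (3.6).

Relation (3.7) follows from

$$\sum_eA_e^\xi k_e^{1-\xi/2}\le\Big(\sum_eA_e^{1+\xi}k_e^{(1-\xi)/2}\Big)^{\xi/(1+\xi)}\Big(\sum_ek_e\Big)^{1/(1+\xi)}.\qquad\square$$

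**Lemma 4** *With probability tending to one, (3.8) holds for all runs.*

*Proof.* Fix $t\in\mathcal T_n$ and a possible first member $i_0$ of a run. Condition on $\mathcal F_{i_0-1}$, which determines $b$ and $N$. Membership in the run is predictable. The differences $\kappa_i(t)-\bar\kappa_i(t)$ are bounded by $1/b$, and their conditional variances sum to at most $CN/b$.

Apply Lemma 1 with $x=C_1(Nb^{-1}\log n)^{1/2}$. By the choice of $N$,

$$x/N\le C_1b^\delta(\log n)^{-1/2},$$

which is at most $1$ for large $n$. The exceptional probability is thus at most $2n^{-C_1^2/C}$. For large $C_1$ we can take a union bound over $i_0$ and $\mathcal T_n$.

The functions $\kappa_i$ and $\bar\kappa_i$ have Lipschitz constant at most $n$, so passing to all $|t|\le n^c$ costs $O(n^{-2})$. For $|t|>n^c$, on $\Omega_n$ we have $\kappa_i(t)=0$, while (3.1) and Chebyshev's inequality give $\bar\kappa_i(t)\le1/n$ for large $n$. Both errors are negligible, because $b^\delta\ge n^{-1/4}$. □

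## 5 Proof of Theorem 2

We move the conditional mean by tilting the transition density away from the origin, while a cusp at the origin stays in place. This turns $F(0)$ into a nonsmooth functional of $r$.

Choose a density $g$ supported in $[-4,4]$, with mean zero and Hölder exponent $\xi$, such that for some $c_0>0$,

$$g=c_0\ \text{ on }[-3,-1]\cup[1,2],\qquad g(y)=c_0\big(1+\operatorname{sign}(y)|y|^\xi\big)\ \text{ for }|y|\le\tfrac12.$$

This is possible for small $c_0$, since bumps in $[-4,-3]$ and $[3,4]$ can adjust the mass and the mean. Choose a Lipschitz function $u$ supported in $[-3,-1]$ with

$$\int u(y)g(y)\,dy=0,\qquad\int yu(y)g(y)\,dy=1.$$

Let $\chi\ne0$ be a smooth function supported in $(0,1)^p$ whose integral over the last coordinate vanishes identically.

Pick $a$ with $1/(2s+p)<a<\rho/(s(1+\xi))$, and put $D=\lceil n^a\rceil$. For numbers $\vartheta_i\in[0,1]$, indexed by $i\in\{0,\dots,D-1\}^p$, define

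$$\chi_i(z)=D^{-s}\chi\big(D(z-(1,\dots,1))-i\big),\qquad r_\vartheta=\sum_i\vartheta_i\chi_i.$$

The $\chi_i$ have disjoint supports in $[1,2]^p$. Consider the transition density

$$\pi_\vartheta(z,y)=g(y)\big(1+r_\vartheta(z)u(y)\big).$$

For large $n$ it lies between $g/2$ and $2g$, and $|r_\vartheta|\le1/2$. Its mean is $r_\vartheta(z)$. By the choice of $\chi$, the product density $g^{\otimes p}$ is stationary for $Z_j$. Conditions (F), (R) and (V) hold with a constant $L$ that does not depend on $n$ or $\vartheta$. So these chains belong to $\mathscr M$.

The support of $u$ lies to the left of $r_\vartheta(z)$, and $Er_\vartheta(Z_1)=0$. Therefore

$$F_\vartheta(0)=E\int_{-\infty}^{r_\vartheta(Z_1)}g(y)\,dy=\int_{-\infty}^0g(y)\,dy+c_1D^{-s(1+\xi)}\,\frac1{D^p}\sum_i\vartheta_i^{1+\xi},\tag{5.1}$$

with $c_1=c_0^{p+1}(1+\xi)^{-1}\int|\chi|^{1+\xi}>0$.

The sequence $\tau_n=nD^{-2s-p}$ tends to zero at a polynomial rate. Fix an integer $\nu$ with $D^p\tau_n^{(\nu+1)/2}\to0$. The functions $1,x,\dots,x^\nu,x^{1+\xi}$ are linearly independent on $[0,1]$. Hence some finitely supported signed measure annihilates all of them but the last. Its normalized positive and negative parts $\mu_0$ and $\mu_1$ have equal moments up to order $\nu$ and different moments of order $1+\xi$.

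Let $\bar P_0$ and $\bar P_1$ be the laws of the observations when the $\vartheta_i$ are drawn independently from $\mu_0$ and $\mu_1$, respectively. We show that their total variation distance tends to zero by changing the prior one coordinate at a time.

Fix $i$ and all other coordinates, and take expectations under the chain with $\vartheta_i=0$. The initial law does not depend on $\vartheta$. So the likelihood ratio of $\vartheta_i=x$ to $\vartheta_i=0$ is

$$\prod_{j=1}^n(1+xY_j)=\sum_{k=0}^nx^kB_k(n),\qquad Y_j=\chi_i(Z_j)u(X_j).$$

Here $B_k(j)$ is the $k$th elementary symmetric polynomial in $Y_1,\dots,Y_j$, with $B_0=1$ and $B_k(j)=0$ for $k\ge1$ and $j\le0$.

The $Y_j$ are martingale differences. Since the transition density is bounded,

$$E(Y_j^2\mid\mathcal F_{j-p-1})\le CD^{-2s-p}.$$

If $Y_j\ne0$, then $X_{j-1},\dots,X_{j-p}$ lie in $[1,2]$, and hence $Y_{j-1}=\dots=Y_{j-p}=0$. It follows that

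$$B_k(j)=\sum_{l=1}^jY_lB_{k-1}(l-1)=\sum_{l=1}^jY_lB_{k-1}(l-p-1).$$

Orthogonality of the summands and induction on $k$ give $EB_k(j)^2\le(C\tau_n)^k$ for $j\le n$. When the likelihood ratio is integrated against $\mu_1-\mu_0$, the terms with $k\le\nu$ cancel. Adding the changes over the $D^p$ coordinates, we obtain

$$d_{TV}(\bar P_0,\bar P_1)\le D^p\sum_{k>\nu}(C\tau_n)^{k/2}\to0.$$

By (5.1) and the law of large numbers, under each prior $F_\vartheta(0)$ lies within $o_p(D^{-s(1+\xi)})$ of a deterministic value. The two values differ by a fixed nonzero multiple of $D^{-s(1+\xi)}$, and $n^{-\rho}=o(D^{-s(1+\xi)})$.

Given an estimator $T_n$, consider the test that selects the value nearer to $T_n$. The sum of its two error probabilities is at most

$$2\sup_{P\in\mathscr M}P\big(|T_n-F(0)|>n^{-\rho}\big)+o(1),$$

where the $o(1)$ term does not depend on $T_n$. The same sum is at least $1-d_{TV}(\bar P_0,\bar P_1)$. This proves Theorem 2. □
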